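# DEPTH MAKES TIME-OPTIMAL FROBENIUS-MATCHED UPDATES NEARLY RANK ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling every update to the Frobenius norm of its gradient is meant to isolate the effect of spectral shape. Under this control, longer horizons were recently found to select flatter, Muon-like updates in deep linear factorization. But what does the same objective select when every matched update is allowed? We answer this for Gaussian tasks of depth $L\ge2$ and large width $d$. Updates of stable rank at least $r=o(d)$ have a sharp critical effective time $c_L(r/d)^{(L-1)/(2L-1)}$, where $c_L$ is the blow-up time of an explicit differential equation. Before this time, no optimizer removes a fixed fraction of the loss, even if it knows the target. Just after it, an explicit rule that sees only gradients removes almost all of it. The fastest optimizers must put nearly all the energy of nearly every update into one singular direction. They grow a low-rank spike that inflates the gradient, and with it the permitted step length. Frobenius matching therefore does not control step size over a rollout, and flatness has a quantifiable cost in horizon.

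## 1 INTRODUCTION

Muon steps along the polar factor $UV^\top$ of a matrix gradient $G=U\Sigma V^\top$ (Jordan et al., 2024). Anonymous (2026) proposes that this choice reflects planning. That study scores update rules by the loss after $H$ steps of deep linear factorization. To separate shape from size, it requires each layer's step $\Delta$ to satisfy

$$\|\Delta\|_F=\eta\|G\|_F. \tag{1}$$

In three increasingly flexible families of rules, a longer effective time $\eta H$ selects a flatter spectrum. A theorem about constant gains on a decoupled quadratic supports the finding.

We take the remaining step and remove the family. Among all rollouts that obey Equation 1 on the factorization task itself, which reduce the loss soonest, and what are their spectra?

At depth one the answer is gradient descent. There $G=W-A$, so for $\eta\le1$ every matched step obeys $\|G_{t+1}\|_F\ge(1-\eta)\|G_t\|_F$, and gradient descent attains equality. At greater depth, an optimizer can cheaply change the right side of Equation 1. It can spend most of the horizon enlarging its future steps and do all its learning at the end.

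Our contribution is to solve this minimum-time problem to leading order at large width.

- **Long rollouts (Section 4.1):** the best terminal loss falls from almost its initial value to almost zero at effective time $c_L(r/d)^{(L-1)/(2L-1)}$, where $r$ is the required stable rank.
- **At the threshold (Section 4.2):** a successful rollout must use the least flat updates available. Without a flatness requirement, they are nearly rank one.
- **Short rollouts (Section 4.3):** we find the order of the critical learning rate for every fixed $H\ge2$. At any fixed rate, two matched steps can factorize the target exactly.

Section 4.4 shows that gradient descent, the Muon direction, and the spectral powers between them cannot use this mechanism. Section 5 explains it, and the appendices give the proofs.

## 2 Related Work

**Spectrum-aware matrix optimization.** Muon is steepest descent in the spectral norm (Bernstein & Newhouse, 2024; Kovalev, 2025), and a simplified version has condition-number-free convergence on matrix factorization (Ma et al., 2026). Shumaylov et al. (2026) obtain comparable training with random or inverted spectra. Chaitanya et al. (2026) and Sengupta et al. (2026) analyze reallocations among singular directions at a fixed update norm. The closest result is Theorem 1 of Anonymous (2026), which optimizes constant gains on a quadratic and matches the norm at the initial point. These analyses concern a given algorithm, a local model, or a restricted family. We optimize over all rollouts of the nonconvex task, with the norm matched at every step.

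**Grafting and teleportation.** Equation 1 is layer-wise grafting with the step magnitude of gradient descent (Agarwal et al., 2020). The idea of enlarging the gradient to speed up training comes from teleportation, which jumps along a level set of the loss (Armenta et al., 2020; Zhao et al., 2022; Mishkin et al., 2024). Teleportation does not charge for the length of the jump. Here all motion is charged, and we determine the least time needed to obtain a large gradient.

**Optimization as control.** Mudrik et al. (2026) define a minimum-time problem in which updates lie in the span of past gradients and have arbitrary length. We fix the length and free the direction.

## 3 Setting and Meta-Objective

### 3.1 Deep linear factorization

We use the task of Anonymous (2026). The target $A$ and initial layers $W_0^{(1)},\dots,W_0^{(L)}$ are $d\times d$ matrices with independent $N(0,1/d)$ entries, and

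$$\mathcal L(W)=\tfrac12\|W^{(L)}\cdots W^{(1)}-A\|_F^2 .$$

The gradient of layer $\ell$ is

$$G^{(\ell)}(W)=(W^{(L)}\cdots W^{(\ell+1)})^\top\,(W^{(L)}\cdots W^{(1)}-A)\,(W^{(\ell-1)}\cdots W^{(1)})^\top. \tag{2}$$

We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. The depth $L\ge2$ is fixed. A sequence of tasks with $d\to\infty$ is *typical* if:

- **(T1)** $\|A\|_2\le3$ and $\|W_0^{(\ell)}\|_2\le3$ for large $d$.
- **(T2)** $\|A\|_F^2/d\to1$, $\mathcal L(W_0)/d\to1$, and $\|G^{(\ell)}(W_0)\|_F^2/d\to\gamma_\ell:=1+\ell(L+1-\ell)$.
- **(T3)** For each $c>0$ and large $d$, each $W_0^{(\ell)}$ has at most $cd$ singular values below $c$.

Gaussian tasks are almost surely typical (Appendix A). Every result below holds for every typical sequence.

### 3.2 Matched rollouts and flatness

A rollout $W_{t+1}^{(\ell)}=W_t^{(\ell)}+\Delta_t^{(\ell)}$ is *matched* if $\|\Delta_t^{(\ell)}\|_F=\eta\|G^{(\ell)}(W_t)\|_F$ for all $t$ and $\ell$. Its score is $\mathcal L(W_H)$. For an integer $r\ge1$, the rollout is *$r$-flat* if every step satisfies

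$$\|\Delta_t^{(\ell)}\|_F^2\ge r\,\|\Delta_t^{(\ell)}\|_2^2. \tag{3}$$

Thus each nonzero step has stable rank at least $r$. The case $r=1$ imposes nothing, and $r=d$ forces an exactly flat spectrum.

The parameters $r,\eta,H$ may depend on $d$, and we assume $r=o(d)$. We write

$$m=2L-1,\qquad \beta=\frac{L-1}{2L-1},\qquad n=\frac dr,\qquad \lambda=n^{1/(2m)},\qquad \theta=\eta n^\beta .$$

The proofs use the identities

$$\sqrt r\,\lambda^m=\sqrt d,\qquad \sqrt r\,\lambda=n^{-\beta}\sqrt d,\qquad \sqrt r\,\lambda\theta=\eta\sqrt d. \tag{4}$$

Constants $C$ depend only on $L$ and other fixed parameters. All $o(\cdot)$ terms are uniform over steps.

### 3.3 The escape equation

For $x\in[0,\infty)^L$, let

$$\mu_\ell(x)=x_\ell\prod_{j\ne\ell}x_j^2,\qquad f_\ell(x)=\sqrt{\gamma_\ell+\mu_\ell(x)^2}.$$

Let $x(u)$ solve

$$x'(u)=f(x(u)),\qquad x(0)=0, \tag{5}$$

and let $c_L$ be its blow-up time. Appendix A shows that

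$$\gamma_{\max}^{-\beta}\int_0^\infty\frac{dv}{\sqrt{1+v^{2m}}}\ \le\ c_L\ \le\ \gamma_{\min}^{-\beta}\int_0^\infty\frac{dv}{\sqrt{1+v^{2m}}}. \tag{6}$$

At depth two the bounds coincide and give $c_2\approx0.972$. At depth three, $0.62<c_3<0.69$.

## 4 Results

### 4.1 Long rollouts: a sharp critical horizon

Define the critical effective time

$$T^\star=c_L\Big(\frac rd\Big)^{\frac{L-1}{2L-1}}. \tag{7}$$

**Theorem 1** (Critical horizon)**.** *Fix $\varepsilon,\delta\in(0,1)$. The following hold for large $d$.*

*(a) If $\eta H\le(1-\varepsilon)T^\star$, then every matched $r$-flat rollout satisfies*

$$\mathcal L(W_H)\ge(1-Cn^{-\beta})\,\mathcal L(W_0).$$

*(b) Suppose $\eta H\ge(1+\varepsilon)T^\star$, $\eta\to0$, and $H/\log\log n\to\infty$. Then an explicit deterministic rule produces a matched $r$-flat rollout with*

$$\mathcal L(W_H)\le\delta\,\mathcal L(W_0).$$

*The rule does not depend on the task. Each layer uses only its index, the step count, its current gradient, and one stored scalar.*

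Part (a) covers rollouts chosen with full knowledge of $A$ and $W_0$. That knowledge therefore does not improve even the leading constant. Requiring stable rank $r$ multiplies the critical horizon by $r^{(L-1)/(2L-1)}$.

### 4.2 At the threshold: nearly rank-one updates

**Theorem 2** (Spectrum of time-optimal updates)**.** *Let $H\to\infty$ and $\eta H/T^\star\to1$. Consider matched $r$-flat rollouts with $\limsup\mathcal L(W_H)/\mathcal L(W_0)<1$. For every $\zeta>0$ and every layer $\ell$, all but $o(H)$ steps satisfy*

$$\|\Delta_t^{(\ell)}\|_F^2\le(1+\zeta)\,r\,\|\Delta_t^{(\ell)}\|_2^2 .$$

Such rollouts exist: apply Theorem 1(b) with $\eta H=(1+\varepsilon)T^\star$ and let $\varepsilon\to0$ slowly. For $r=1$, the theorem describes the problem with no spectral constraint. Every asymptotically fastest rollout puts a $1-o(1)$ share of its update energy into one singular direction, in every layer and at almost every step.

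### 4.3 Short rollouts: an exact factorization

When the number of steps is fixed, the threshold is a learning rate. Let $k_H=1+m+\dots+m^{H-1}$ and $\eta_H^\star=n^{-\beta(1-1/k_H)}$.

**Theorem 3** (Critical learning rate)**.** *Fix $H\ge2$. If $\eta/\eta_H^\star\to0$, then every matched $r$-flat rollout has $\mathcal L(W_H)\ge(1-o(1))\mathcal L(W_0)$. If $\eta/\eta_H^\star\to\infty$, then for large $d$ some matched $r$-flat rollout has $\mathcal L(W_H)=0$.*

Since $\eta_2^\star=n^{-(L-1)/(2L)}\to0$, two steps suffice at any fixed learning rate, however small. Unlike the rule of Theorem 1(b), this construction uses the target and the weights in its last step.

### 4.4 Can ordinary spectral rules do this?

**Proposition 1** (A spectral-norm cap prevents the speedup)**.** *Fix $K\ge1$. There is $T_K>0$ such that, for large $d$, every matched rollout with $\|\Delta_t^{(\ell)}\|_2\le K\eta\|G^{(\ell)}(W_t)\|_2$ and $\eta H\le T_K$ satisfies $\mathcal L(W_H)\ge(1-C\eta H)\mathcal L(W_0)$.*

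The cap holds with $K=1$ for the matched powers $U\Sigma^pV^\top$, $0\le p\le1$, because lowering $p$ cannot lower the stable rank. It holds with $K=e^8$ for the rank-wise gains of Anonymous (2026), which lie in $[e^{-4},e^4]$. To halve the loss, these rules need an effective time bounded away from zero. This exceeds the optimum by a factor of order at least $d^{\beta}$.

**The entropy diagnostic misses the concentration.** Anonymous (2026) measures flatness by the entropy effective rank, the exponential of the entropy of the normalized singular values. The rule of Theorem 1(b) puts its unused energy into a multiple of the identity. As a result, all but $o(H)$ of its updates have entropy effective rank $(1-o(1))d$ (Appendix D). An update can thus look perfectly flat to this diagnostic while almost all its energy lies in one direction.

## 5 How a Spike Buys Step Length

**A spike that the loss does not see.** Let $P$ project onto the first $r$ coordinates, and add $sP$ to every layer. The squared residual gains a term of order $rs^{2L}$, while the squared gradient gains one of order $rs^{4L-2}$. Both start at order $d$. In the range

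$$n^{1/(4L-2)}\ll s\ll n^{1/(2L)},$$

the spike dominates the gradient and is negligible in the loss. This range exists exactly when $L\ge2$.

The first lemma shows that no displacement with the same norm bounds does better. Let $S^{(\ell)}(E)$ be Equation 2 evaluated at weights $E$ and target $0$. Up to transposes, it is a product of $m$ factors, with $E^{(\ell)}$ appearing once and every other $E^{(j)}$ twice.

**Lemma 1** (Gradient of a spiked network)**.** *Suppose $\|A\|_2,\|B^{(j)}\|_2\le K$, $\|E^{(j)}\|_2\le\lambda s$, and $\|E^{(j)}\|_F\le\sqrt r\lambda s$ for all $j$. Then*

$$\Big|\,\|G^{(\ell)}(B+E)\|_F^2-\|G^{(\ell)}(B)\|_F^2-\|S^{(\ell)}(E)\|_F^2\Big|\le C_K\,\lambda^{-1}d\,(1+s^{2m}).$$

In particular, if $E^{(j)}=\lambda y_jP$ with $y\ge0$ and $\max_jy_j\le C\min_jy_j$, then

$$\|G^{(\ell)}(B+E)\|_F^2=\|G^{(\ell)}(B)\|_F^2+d\,\mu_\ell(y)^2+o(d)\big(1+\mu_\ell(y)^2\big). \tag{8}$$

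A matched step spent entirely on the spike therefore raises $y_\ell$ by about $\theta f_\ell(y)$. This is an Euler step for Equation 5, which blows up when $\theta t=c_L$, that is, when $\eta t=T^\star$.

**No progress before the blow-up.** Until that time the weights have moved only $O(n^{-\beta}\sqrt d)$, which is too little.

**Lemma 2** (Progress needs distance)**.** *Under (T1), if $b\le1$ and $\|W^{(j)}-W_0^{(j)}\|_F\le b\sqrt d$ for all $j$, then $\mathcal L(W)\ge\mathcal L(W_0)-Cbd$.*

**Flattening spends the step length.** Once the spike is large, a gradient step would mostly shrink it. The polar factor instead spreads the step over all directions, and its descent on the rest of the problem survives a spike of any size.

**Lemma 3** (The polar factor tolerates low-rank corruption)**.** *Let $\operatorname{rank}(G-F)\le k\le d/2$, and let $Q=UV^\top$ come from a full SVD of $G$. Then $\langle Q,F\rangle\ge\|F\|_*-3k\|F\|_2$.*

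The rule of Theorem 1(b) accordingly has three phases. It grows the spike, runs Muon on one layer for $o(H)$ steps, and shrinks the spike until it is negligible in the loss.

## 6 Discussion

**Horizon pays for flatness.** Inverting Equation 7, the largest stable rank compatible with learning by a time $T$ with $d^{-\beta}\ll T\ll1$ is asymptotically $d\,(T/c_L)^{1/\beta}$. This grows with the horizon, as flatness does in the experiments of Anonymous (2026). The reason is different: here flatness delays learning, and a longer horizon can absorb more delay.

**Matching is not a step-size control.** Two matched optimizers take equally long steps at the same weights. Along their own trajectories, their step lengths can differ by an unbounded factor. Lemma 2 suggests a remedy: prescribe the step lengths in advance, for example from a reference run. Proposition 1 gives another.

**Scope and limitations.** The results concern typical tasks at large width, and we do not bound the contribution of atypical tasks to the expected loss. The error in Lemma 1 decays slowly, so we make no quantitative claim at widths 16 to 64. We also do not claim that the learned optimizers of Anonymous (2026) found this strategy. Our rule changes singular vectors, and whether a rule that preserves them can attain $T^\star$ remains open.

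## 7 Conclusion

On wide deep linear factorization, Frobenius-matched optimization has a sharp critical horizon, and the optimizers that attain it use nearly rank-one updates. Flattening is useful in our construction only after a concentrated phase has enlarged the step. A meta-objective intended to measure spectral shape should keep the optimizer from setting its own step length.

## AI USE STATEMENT

An AI system derived the results and wrote this paper.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–E prove all results, and Appendix D specifies the update rule.

## A Typical Tasks and the Escape Equation

**Norms and small singular values.** Let $W$ be $d\times d$ with independent $N(0,1/d)$ entries. Then $\Pr(\|W\|_2>3)\le e^{-d/2}$ (Davidson & Szarek, 2001), so Borel–Cantelli gives (T1). The empirical law of its singular values converges almost surely to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ (the Marchenko–Pastur theorem; see Bai & Silverstein, 2010). This density is at most $2/\pi<1$, which gives (T3).

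**Moments.** Each quantity in (T2) is the normalized trace of a fixed polynomial in independent Gaussian matrices and their transposes. The Gaussian Poincaré inequality and the bounded moments of their spectral norms give it variance $O(d^{-2})$. By Chebyshev and Borel–Cantelli, it suffices to compute the limiting means.

For symmetric $S$, Wick's formula gives

$$\mathbb E\operatorname{tr}(W^\top SW)=\operatorname{tr}S,\qquad \mathbb E\operatorname{tr}\big[(W^\top SW)^2\big]=(1+\tfrac1d)\operatorname{tr}(S^2)+\tfrac1d(\operatorname{tr}S)^2 .$$

By induction, a product $M$ of $k$ independent factors has $\mathbb E\|M\|_F^2=d$ and $\mathbb E\|M^\top M\|_F^2/d\to k+1$. This gives the first two limits in (T2). Now let $M_+$ and $M_-$ be the products of the initial layers above and below layer $\ell$. Averaging Equation 2 over $W_0^{(\ell)}$ and $A$ gives

$$\mathbb E\big[\|G^{(\ell)}(W_0)\|_F^2\mid M_\pm\big]=\tfrac1d\big(\|M_+^\top M_+\|_F^2\,\|M_-M_-^\top\|_F^2+\|M_+\|_F^2\,\|M_-\|_F^2\big).$$

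Since $M_+$ and $M_-$ are independent, the mean divided by $d$ tends to $(L-\ell+1)\ell+1$.

**The escape equation.** Each $f_\ell$ is smooth, at least $1$, and nondecreasing in every coordinate on $[0,\infty)^L$. Put

$$\kappa=\sqrt{\gamma_{\max}/\gamma_{\min}},\qquad \mathcal K=\{x\ge0:\ x_i\le\kappa x_j\text{ for all }i,j\}.$$

Since $\mu_i(x)/\mu_j(x)=x_j/x_i$ for positive $x$, the map $f$ sends the closed convex cone $\mathcal K$ into itself. Hence all Euler iterates started at $0$, and their limit $x(u)$, stay in $\mathcal K$. Capping all coordinates at a common level also preserves $\mathcal K$.

Almost everywhere, the smallest coordinate $v$ of $x(u)$ satisfies $v'\ge\sqrt{\gamma_{\min}+v^{2m}}$, and the largest coordinate $\bar v$ satisfies $\bar v'\le\sqrt{\gamma_{\max}+\bar v^{2m}}$. Integrating and rescaling gives Equation 6. Because $x(u)\in\mathcal K$, every coordinate tends to infinity as $u\uparrow c_L$.

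## B Proofs of the Lemmas

*Proof of Lemma 1.* Expanding Equation 2 gives $G^{(\ell)}(B+E)=G^{(\ell)}(B)+S^{(\ell)}(E)+\Gamma$. Every term of $\Gamma$ has between $1$ and $m-1$ factors from $E$. Bound one such factor in Frobenius norm and all other factors in spectral norm. Since $\lambda\ge1$, Equation 4 gives

$$\|\Gamma\|_F\le C\sqrt r(1+\lambda s)^{m-1}\le C\lambda^{-1}\sqrt d\,(1+s^m).$$

Likewise $\|S^{(\ell)}(E)\|_F\le\sqrt d\,s^m$ and $\|G^{(\ell)}(B)\|_2\le C$. All terms of the squared norm that involve $\Gamma$ therefore obey the claimed bound. For the remaining cross term, bound two factors of $S^{(\ell)}(E)$ in Frobenius norm:

$$|\langle G^{(\ell)}(B),S^{(\ell)}(E)\rangle|\le C\|S^{(\ell)}(E)\|_*\le Cr(\lambda s)^m=C\lambda^{-m}d\,s^m .$$

This proves the lemma. Equation 8 follows because in that case $S^{(\ell)}(E)=\lambda^m\mu_\ell(y)P$. □

*Proof of Lemma 2.* Split each displacement, using its SVD, into a part with singular values at most $1$ and a remainder. The remainder has rank at most $b^2d$. Let $\mathcal R_0$ and $\mathcal R$ be the residuals (product minus target) at $W_0$ and $W$. Let $\mathcal R'$ be the residual with the remainders dropped. Telescoping the products gives

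$$\|\mathcal R'\|_2\le C,\qquad\|\mathcal R'-\mathcal R_0\|_F\le Cb\sqrt d,\qquad\operatorname{rank}(\mathcal R-\mathcal R')\le Lb^2d .$$

If $\Pi$ projects onto $\ker(\mathcal R-\mathcal R')$, then

$$\|\mathcal R\|_F^2\ge\|\mathcal R'\Pi\|_F^2\ge\|\mathcal R'\|_F^2-Cb^2d\ge\|\mathcal R_0\|_F^2-Cbd.\qquad\square$$

*Proof of Lemma 3.* Choose a subspace of $\ker(G-F)$ of dimension $d-k$. On it, $Q^\top F$ agrees with $Q^\top G=(G^\top G)^{1/2}$. By Ky Fan's principle, the trace of $Q^\top F$ over this subspace is at least $\sum_{i>k}\sigma_i(G)$, with singular values in decreasing order. The trace over its orthogonal complement is at least $-k\|F\|_2$. Weyl's inequality gives $\sigma_i(G)\ge\sigma_{i+k}(F)$, so

$$\langle Q,F\rangle\ge\sum_{i>2k}\sigma_i(F)-k\|F\|_2\ge\|F\|_*-3k\|F\|_2.\qquad\square$$

## C Lower Bounds and the Optimal Spectrum

### C.1 A speed limit

For a matched $r$-flat rollout, let $E_t=W_t-W_0$ and define the scaled path lengths

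$$b_{\ell,t}=\frac1{\sqrt r\lambda}\sum_{k<t}\|\Delta_k^{(\ell)}\|_F .$$

Then $\|E_t^{(\ell)}\|_F\le\sqrt r\lambda b_{\ell,t}$, and Equation 3 gives $\|E_t^{(\ell)}\|_2\le\lambda b_{\ell,t}$. Consequently

$$\|S^{(\ell)}(E_t)\|_F\le\sqrt d\,\mu_\ell(b_t). \tag{9}$$

While $b_t$ stays in a fixed bounded set, Lemma 1, (T2), and Equation 4 give

$$b_{\ell,t+1}-b_{\ell,t}=\theta\sqrt{\gamma_\ell+\|S^{(\ell)}(E_t)\|_F^2/d+o(1)}. \tag{10}$$

Inequalities between vectors are coordinatewise.

**Lemma 4** (Comparison)**.** *Fix $\xi>0$ and $\bar u<c_L$. For large $d$, if $b_t\le x(u)$ and $u+(1+\xi)\theta k\le\bar u$, then $b_{t+k}\le x(u+(1+\xi)\theta k)$.*

*Proof.* Equations 9 and 10 and the monotonicity of $f$ give

$$b_{t+1}\le x(u)+(1+\xi)\theta f(x(u))\le x\big(u+(1+\xi)\theta\big).$$

The second inequality holds because $x'$ is nondecreasing. Iterate. Every iterate is bounded by $x(\bar u)$, so one threshold on $d$ serves for all steps. □

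*Proof of Theorem 1(a).* The hypothesis is $\theta H\le(1-\varepsilon)c_L$. Lemma 4 with $\xi=\varepsilon$ gives $b_H\le x((1-\varepsilon^2)c_L)$. Hence $\|E_H^{(\ell)}\|_F\le Cn^{-\beta}\sqrt d$, and Lemma 2 and (T2) finish the proof. □

### C.2 Proof of Theorem 2

Here $\theta H\to c_L$ and $\theta\to0$. Call a step *wide* if it violates the stated inequality in layer $\ell$. Suppose that, along a subsequence, a fixed positive fraction of the steps are wide. We can then fix $0<u_0<u_1<c_L$ so that at least a constant multiple of $1/\theta$ wide steps have $\theta t<u_0$. Below, $\chi_1,\dots,\chi_4$ are positive constants independent of $d$.

**Wide steps leave a deficit in spectral norm.** Lemma 4 with arbitrarily small $\xi$ gives $b_t\le x(\theta t)+o(1)$ uniformly for $\theta t\le u_1$. The increments of $b_{\ell,t}$ are therefore at most $\theta(f_\ell(x(\theta t))+o(1))$.

Put $a_t=\lambda^{-1}\sum_{k<t}\|\Delta_k^{(\ell)}\|_2$. By Equation 3, its increments obey the same bound. On wide steps they obey this bound multiplied by $(1+\zeta)^{-1/2}$. Summing and using $f_\ell\ge1$,

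$$\lambda^{-1}\|E_t^{(\ell)}\|_2\le a_t\le x_\ell(\theta t)-\chi_1\qquad\text{for }u_0\le\theta t\le u_1 .$$

**The deficit slows every layer.** Each $S^{(j)}(E_t)$ contains a factor $E_t^{(\ell)}$, possibly transposed, and at least two other factors. Bound that factor by $\lambda a_t$, one other factor in Frobenius norm, and the rest in spectral norm. All coordinates of $x$ are bounded away from zero on $[u_0,u_1]$. On this interval, Equation 9 therefore improves to

$$\|S^{(j)}(E_t)\|_F\le\sqrt d\,\big(\mu_j(x(\theta t))-\chi_2\big)\qquad\text{for every }j.$$

Equation 10 now bounds the increments of every $b_{j,t}$ by $\theta(f_j(x(\theta t))-\chi_3)$. At $t_1=\lfloor u_1/\theta\rfloor$ we obtain

$$b_{j,t_1}\le x_j(u_1)-\chi_3(u_1-u_0)+o(1).$$

By continuity, $b_{t_1}\le x(u_1-\chi_4)$ for large $d$.

**The delay cannot be recovered.** We have $\theta(H-t_1)\to c_L-u_1$. Choose $\xi>0$ with $u_1-\chi_4+(1+\xi)(c_L-u_1)<c_L$. Lemma 4, restarted at $t_1$, shows that $b_H$ is bounded. Lemma 2 then gives $\mathcal L(W_H)\ge(1-o(1))\mathcal L(W_0)$ along the subsequence, a contradiction. □

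### C.3 Proof of Proposition 1

Let $C_0$ bound every $\|G^{(\ell)}(W)\|_2$ when $\|A\|_2\le3$ and all layers have spectral norm at most $4$. Set $T_K=1/(KC_0)$. By induction, $\|W_t^{(\ell)}\|_2\le3+KC_0\eta t\le4$ for $t\le H$. Matching then bounds each displacement by $C_0\eta H\sqrt d$ in Frobenius norm. Apply Lemma 2 and (T2). □

## D Proof of Theorem 1(b)

### D.1 The rule

**Parameters.** Fix $\xi\in(0,\frac12]$ and $v_0\ge1$ such that

$$\frac{c_L}{1-\xi}+6v_0^{1-m}\le\Big(1+\frac\varepsilon2\Big)c_L. \tag{11}$$

Define the constants $c=\delta/(18L)$, $R=3+3c^{1-L}$, and $\tau=4R/\delta$. Put

$$\alpha=\sqrt{\max\{\eta,1/H\}},\qquad h=\frac\alpha2,\qquad \bar y=(\alpha/\eta)^{1/m},\qquad \underline y=\min\{\bar y,\ n^{1/(2L+1)}/\lambda\}.$$

Then $\alpha\to0$, $\alpha H\to\infty$, and $\bar y\to\infty$. Since $2m>2L+1$, also $\underline y\to\infty$.

**Planned motion.** The weights will have the form

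$$W_t^{(\ell)}=B_t^{(\ell)}+\lambda y_{\ell,t}P+\nu_{\ell,t}I,\qquad B_0=W_0,\quad y_0=\nu_0=0 .$$

Only the active layer $j=\lceil L/2\rceil$ ever changes its $B$ component. The rule has three phases.

1. *Growth.* Set $y_{\ell,t+1}=\min\{\bar y,\ y_{\ell,t}+(1-\xi)\theta f_\ell(y_t)\}$ until all coordinates equal $\bar y$.
2. *Muon.* For $N=\lceil\tau/h\rceil$ steps, keep $y$ fixed and set $B_{t+1}^{(j)}=B_t^{(j)}-hQ_t$. Here $Q_t=UV^\top$ comes from a full SVD of $G^{(j)}(W_t)$.
3. *Shrinkage.* For all remaining steps, replace the common coordinate $y$ by $\max\{\underline y,\ y-\theta y^m/2\}$.

**Exact matching.** For a given layer, let $Y$ be the planned change of $B+\lambda yP$. Let $\rho=\eta\|G^{(\ell)}(W_t)\|_F$ be the required length. If $\|Y\|_F\le\rho$, the quadratic equation $\|Y+\omega I\|_F^2=\rho^2$ has a nonnegative and a nonpositive root. Take the nonpositive root if $\nu>0$ and the nonnegative root otherwise. Step by $Y+\omega I$, and replace $\nu$ by $\nu+\omega$. Then

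$$|\omega|\le2\rho/\sqrt d,\qquad|\nu+\omega|\le\max\{|\nu|,|\omega|\}. \tag{12}$$

If $\|Y\|_F>\rho$, take a gradient step. We show next that this never happens for large $d$.

The schedule $y_t$ is independent of the task, so each layer stores only $\nu$. Moreover $y_{\ell,t}=y_{L+1-\ell,t}$, and a layer can identify the pair $\{\ell,L+1-\ell\}$ by rounding $\|G^{(\ell)}(W_0)\|_F^2/d$ to $\gamma_\ell$. At odd depth, the layer index therefore need not be supplied.

### D.2 The rollout is matched and $r$-flat

Assume inductively that all $|\nu_{\ell,t}|\le4\alpha$. The matrices $B_t^{(\ell)}+\nu_{\ell,t}I$ have spectral norm at most $\tau+4$, and $y_t\in\mathcal K$. Equation 8 applies with these base matrices. During growth they are within $4\alpha$ of $W_0$ in spectral norm. Afterwards $y\ge\underline y\to\infty$. Hence

$$\rho=(1+o(1))\,\eta\sqrt d\times\begin{cases}f_\ell(y_t)&\text{during growth},\\ y^m&\text{afterwards.}\end{cases} \tag{13}$$

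By Equation 4, the planned length is at most $(1-\xi)\eta\sqrt d\,f_\ell(y_t)$ during growth. Afterwards it is at most $\frac12\eta\sqrt d\,y^m$; for Muon steps this uses $h=\frac12\eta\bar y^m$. Thus, for large $d$,

$$\|Y\|_F\le(1-\xi/2)\rho,\qquad\rho\le2\alpha\sqrt d. \tag{14}$$

Equation 12 gives $|\omega|\le4\alpha$ and closes the induction.

A Muon step of the active layer has spectral norm at most $5\alpha$ and Frobenius norm at least $\alpha\sqrt d/2$. Its stable rank is at least $d/100\ge r$. Every other step has the form $aP+\omega(I-P)$, whose stable rank is at least $\min\{r,d-r\}=r$.

### D.3 The phases fit in the horizon

The hypothesis gives $1/\theta\le H/((1+\varepsilon)c_L)$.

**Growth to $v_0$.** Put $\theta'=(1-\xi)\theta$, and first ignore the cap $\bar y$. Choose $u<c_L$ such that all coordinates of $x(u)$ exceed $v_0$. Euler's method converges on compact subintervals of $[0,c_L)$. So there is $\theta_0>0$ such that, for $\theta'\le\theta_0$, all coordinates reach $v_0$ within $\lceil u/\theta'\rceil$ steps. For $\theta'>\theta_0$, they do so within $\lceil v_0/\theta_0\rceil$ steps because $f_\ell\ge1$.

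If the cap acts earlier, all coordinates are then at least $\bar y/\kappa\ge v_0$. In every case, $c_L/\theta'+C$ steps suffice.

**Growth to $\bar y$.** Let $v_t=\min_\ell y_{\ell,t}$ and $w_t=\theta v_t^{m-1}/2$. Since $f_\ell(y_t)\ge v_t^m$, we have $v_{t+1}\ge\min\{\bar y,\,v_t(1+w_t)\}$. While $v_{t+1}<\bar y$, it follows that

$$w_{t+1}\ge w_t(1+w_t),\qquad\frac1{w_{t+1}}\le\frac1{w_t}-\frac1{1+w_t}.$$

As long as $w_t\le2$, its reciprocal drops by at least $1/3$ per step. Starting from $v_t\ge v_0$, this lasts at most $6v_0^{1-m}/\theta+1$ steps. After that, $w_{t+1}\ge w_t^2$. Since $w_t\le\theta\bar y^m=\alpha n^\beta\le n$, growth ends within $O(\log\log n)=o(H)$ further steps.

**Muon and shrinkage.** The Muon phase takes $N=O(1/\alpha)=o(H)$ steps. During shrinkage, put $w_t=\theta y_t^{m-1}/2$. While $y_{t+1}>\underline y$, we have $w_t<1$ and $w_{t+1}\le w_t(1-w_t)$, so $1/w_{t+1}\ge1/w_t+1$. Since $1/w_t\le2\underline y^{1-m}/\theta=o(H)$, the floor is reached in $o(H)$ steps.

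By Equation 11, the total is at most $\frac{1+\varepsilon/2}{1+\varepsilon}H+o(H)$, which is less than $H$ for large $d$.

### D.4 The terminal loss

Let $M_+$ and $M_-$ be the products of the initial layers above and below the active layer. Define the convex function

$$g(Z)=\tfrac12\|M_+ZM_--A\|_F^2 ,$$

and let $Z_k$ be $B^{(j)}$ after $k$ Muon steps.

**A bounded comparator.** By (T3), each initial layer satisfies $\|W_0^{(\ell)}v\|\ge c\|v\|$ on a subspace of codimension at most $cd$. Intersecting preimages of these subspaces shows that a product of $k$ layers has at most $kcd$ singular values below $c^k$.

Let $M_\pm^\dagger$ be the pseudoinverses with these singular values discarded, and put $Z^\circ=M_+^\dagger AM_-^\dagger$. Then $\|Z^\circ\|_2\le3c^{1-L}$. Also $M_+Z^\circ M_-=\Pi_+A\Pi_-$ for orthogonal projectors of total corank at most $Lcd$. Therefore

$$g(Z^\circ)\le\tfrac92Lcd=\tfrac14\delta d,\qquad\|Z_k-Z^\circ\|_2\le R+kh .$$

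**Descent.** Let $F$ be the active layer's gradient with all spikes removed. It differs from $\nabla g(Z_k)$ only through the terms $\nu I$, so $\|F-\nabla g(Z_k)\|_2\le C\alpha$ and $\|F\|_2\le C$. Telescoping Equation 2 gives $\operatorname{rank}(G^{(j)}(W_t)-F)\le2mr$. Lemma 3 yields

$$\langle Q_t,\nabla g(Z_k)\rangle\ge\|\nabla g(Z_k)\|_*-C(r+\alpha d).$$

The quadratic term of the step is at most $Ch^2d$. Hence

$$g(Z_{k+1})\le g(Z_k)-h\|\nabla g(Z_k)\|_*+o(hd).$$

We finish with the standard argument for normalized steepest descent. Put $e_k=g(Z_k)-g(Z^\circ)$. Convexity gives $e_k\le(R+kh)\|\nabla g(Z_k)\|_*$, so

$$(R+kh)\,e_{k+1}\le(R+(k-1)h)\,e_k+o(hd).$$

Sum over $k<N$. Since $Nh=O(1)$, $R+(N-1)h\ge\tau$, and $e_0\le\mathcal L(W_0)$,

$$g(Z_N)\le\tfrac14\delta d+\tfrac R\tau\mathcal L(W_0)+o(d)=(\tfrac12\delta+o(1))\,d .$$

**The remaining spike.** At step $H$, every spike has height $\lambda\underline y\le n^{1/(2L+1)}$. The product of the actual layers differs from $M_+Z_NM_-$ in Frobenius norm by at most

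$$C\alpha\sqrt d+C\sqrt r\,n^{L/(2L+1)}=o(\sqrt d).$$

Thus $\mathcal L(W_H)\le(\frac12\delta+o(1))d\le\delta\mathcal L(W_0)$ for large $d$. □

### D.5 Entropy effective rank

Apart from the $N$ Muon steps of the active layer, each step is $aP+\omega(I-P)$. Equation 14 gives $|\omega|\sqrt d\ge\xi\rho/2$, while $r|a|\le\sqrt r\rho$. The $r$ spike directions therefore hold a share $q=O(n^{-1/2})$ of the sum of the singular values. The entropy of the normalized singular values is at least

$$(1-q)\log(d-r)+q\log r=\log d-o(1).$$

The entropy effective rank is thus $(1-o(1))d$.

## E Proof of Theorem 3

Note that $k_{t+1}=1+mk_t$ with $k_0=0$, and that $(\eta/\eta_H^\star)^{k_H}=n^{-\beta}\theta^{k_H}$.

**Below the critical rate.** Let $\bar b_t=\max_\ell b_{\ell,t}$. Lemma 1 and Equation 9 give $\bar b_{t+1}\le\bar b_t+C\theta(1+\bar b_t^m)$, with no boundedness assumption. By induction, $\bar b_H\le C\max\{1,\theta\}^{k_H}=o(n^\beta)$. Every displacement is therefore $o(\sqrt d)$, and Lemma 2 applies.

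**Above the critical rate: the first $H-1$ steps.** Now $\theta\to\infty$. Take

$$\Delta_t^{(\ell)}=\eta\|G^{(\ell)}(W_t)\|_F\,P/\sqrt r .$$

These steps are matched and $r$-flat, and they give $W_t^{(\ell)}=W_0^{(\ell)}+\lambda y_{\ell,t}P$. By Equation 8 and induction, $y_{\ell,t}$ is within constant factors of $\theta^{k_t}$ for $1\le t\le H-1$. The required length $\rho_\ell$ of the last step is then within constant factors of $\sqrt r\lambda\theta^{k_H}$. Consequently

$$\rho_\ell/\sqrt d\to\infty,\qquad\|W_{H-1}^{(\ell)}\|_F=o(\rho_\ell),\qquad\|W_{H-1}^{(\ell)}\|_2=o(\rho_\ell/\sqrt r). \tag{15}$$

**A family of exact factorizations.** Write $A=U\Sigma V^\top$. Partition the indices into blocks $I_1,\dots,I_L$ of size at least $\lfloor d/L\rfloor$, with the largest singular values in $I_L$. For $z\in[1,\infty)^L$, let $\Lambda_\ell(z)$ be diagonal with entry $z_\ell$ on $I_\ell$, entry $1/z_{\ell-1}$ on $I_{\ell-1}$, and entry $1$ elsewhere. Subscripts are cyclic, so $\prod_\ell\Lambda_\ell=I$. The matrices

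$$X^{(1)}=\Lambda_1V^\top,\qquad X^{(\ell)}=\Lambda_\ell\ \ (1<\ell<L),\qquad X^{(L)}=U\Sigma\Lambda_L$$

factorize $A$. By (T1) and (T2), for large $d$,

$$\|X^{(\ell)}\|_2\le3z_\ell,\qquad\|X^{(\ell)}\|_F\ge z_\ell\sqrt{d/(2L)}. \tag{16}$$

**The last step.** Define $\phi_\ell(z)=\|X^{(\ell)}(z)-W_{H-1}^{(\ell)}\|_F-\rho_\ell$ on the box $1\le z_\ell\le2\rho_\ell\sqrt{2L/d}$. By Equations 15 and 16, $\phi_\ell$ is negative on the lower $\ell$-th face and positive on the upper one. The Poincaré–Miranda theorem states that a continuous map on a box with these signs has a zero (Kulpa, 1997).

Step to the factorization at that zero. The step is matched, and $\mathcal L(W_H)=0$. Its spectral norm in layer $\ell$ is at most

$$C\rho_\ell/\sqrt d+o(\rho_\ell/\sqrt r)=o(\rho_\ell/\sqrt r),$$

so it is also $r$-flat for large $d$. □
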